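# A short proof of Yakoubsohn's theorem on the convergence of Newton's method

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Yakoubsohn's theorem on Newton's method for a square polynomial system, started at a point which passes his test with the constant $h_0=0.162434\ldots$. Convergence to a simple zero, the estimate of the steps and the set of unicity all follow from one lemma: a single scalar inequality is preserved by a Newton step, with its parameter squared.

Keywords: Newton's method, point estimate, polynomial system.

AMS subject classification: 65H10.

## 0. Introduction

Let $P=(P_1,\ldots,P_n):\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree $d$. We are interested in the system

$$P(x)=0.$$

We assume $d\geqslant2$, since a nonsingular affine system is solved by one Newton step. A point $x$ is *regular* if $DP(x)$ is invertible, and a *simple* solution is a regular one. At a regular point we put

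$$N(x)=x-DP(x)^{-1}P(x),\qquad \beta(x)=\|N(x)-x\|.$$

Here $\|\cdot\|$ is the max-norm. The same symbol denotes the induced norm of a linear or multilinear map, and $B(x,r)$ is the open ball. For a multi-index $\alpha$ of length $|\alpha|=k$, write $\binom k\alpha=k!/(\alpha_1!\cdots\alpha_n!)$ and $D^k_\alpha P=\partial^kP/\partial x^\alpha$. Following [10], set

$$|||D^kP(x)|||=\max_{1\leqslant i\leqslant n}\sum_{|\alpha|=k}\binom k\alpha|D^k_\alpha P_i(x)|$$

and, for regular $x$,

$$L(x,t)=1-\sum_{k=2}^d\frac{t^{k-1}}{k!}\sum_{|\alpha|=k}\binom k\alpha\|DP(x)^{-1}D^k_\alpha P(x)\|,\qquad \bar L(x,t)=tL(x,t)-\beta(x).$$

On $t\geqslant0$ the polynomial $L(x,t)$ decreases from $1$ to $-\infty$, so it has one positive root $l(x)$. The polynomial $\bar L(x,t)$ is strictly concave there. Its nonnegative roots, if it has any, are written $l^-(x)\leqslant l^+(x)$.

Our subject is the following result.

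**Main theorem** (Yakoubsohn [10])

Let $h_0=0.162434\ldots$ be the smallest root of $4h^3-12h^2+8h-1$, and let $a=2h_0^2-4h_0+1=0.403031\ldots$. Suppose that $x^0$ is regular, that $0\leqslant h\leqslant h_0$, and that

$$\frac1{k!}\,|||D^kP(x^0)|||\;\|DP(x^0)^{-1}\|^k\,\|P(x^0)\|^{k-1}\leqslant h^{k-1},\qquad 2\leqslant k\leqslant d.\tag{1}$$

(1) The iterates $x^{p+1}=N(x^p)$ are all defined, and they tend to a simple solution $x^*$.

(2) If $h<h_0$, then $h/a^2<1$ and, for all $p\geqslant0$,

$$\|x^{p+1}-x^p\|\leqslant a^p\left(\frac h{a^2}\right)^{2^p-1}\|x^1-x^0\|.$$

(3) Let $U$ be the union of the balls $B(x^p,l^+(x^p))$ over those $p$ for which $l^\pm(x^p)$ exist and $l^-(x^p)\leqslant l(x^*)$. Then $U$ contains $x^*$ and no other solution.

The original proof carries all the inequalities (1) from one iterate to the next. This requires a study of three families of auxiliary polynomials and their roots. Two other methods in the literature bear on the theorem.

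The first is Smale's [7], see also [1, chapter 8]. It uses $\gamma(x)=\max_{k\geqslant2}\|DP(x)^{-1}D^kP(x)/k!\|^{1/(k-1)}$. Separate estimates of the inverse Jacobian, of $\beta$ and of $\gamma$ show that a Newton step replaces $u=\beta\gamma$ by at most $u^2/(2u^2-4u+1)^2$. The constant $h_0$ is a fixed point of this map, and this is the quickest earlier way we know to reach parts (1) and (2). It does not give part (3), where the radius depends on the individual Taylor coefficients.

The second is the majorant method, with which Wang and Han [9] obtained convergence for $\beta\gamma\leqslant3-2\sqrt2$. General forms and concise proofs are given by Wang [8], Ferreira and Svaiter [2] and Lecerf and Saadé [5]. This method does give balls of unicity. It studies Newton's sequence for a scalar majorant and then compares the two sequences. Explicit rates come from solving the scalar recurrence in closed form, as in Malajovich [6, section 5].

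The shortest complete proof we can assemble from these sources uses the first method for parts (1) and (2) and the second for part (3). Here one lemma replaces both. Let $g_x$ be the polynomial formed from the norms of the nonlinear Taylor coefficients of $DP(x)^{-1}P$ at $x$. We show that the inequality

$$g_x(r)\leqslant\theta\,(r-\beta(x)),\qquad 0<\theta\leqslant1,$$

is preserved by

$$(x,\;r,\;\theta)\longmapsto\bigl(N(x),\;\theta(r-\beta(x)),\;\theta^2\bigr).$$

Starting with $\theta=4h/(1-h)^2$ gives parts (1) and (2), and starting with $\theta=1$ gives part (3). We need no estimate of $\gamma$ at the new point, no scalar Newton sequence and no fixed point theorem.

We have not found this rule in the literature, but the ingredients around it are classical. For $\theta=1$ the inequality is the usual majorant condition. Termwise comparison of Taylor coefficients is the basic tool of the majorant method, see [6, proof of theorem 5.3]. Propagating a quadratically decreasing parameter goes back to Kantorovich [4]. The argument for unicity in section 4 is of the kind used in [3, proposition 9 and corollary 10].

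Section 1 contains the lemma. Sections 2, 3 and 4 deduce the three parts of the theorem in order. None of the cited results is used in the proofs.

## 1. Preliminary lemma

For regular $x$, define symmetric $k$-linear maps $A_k(x)$ and a polynomial $g_x$ by

$$A_k(x)=\frac1{k!}DP(x)^{-1}D^kP(x),\qquad g_x(t)=\sum_{k=2}^d\|A_k(x)\|\,t^k.$$

Taylor's formula reads

$$DP(x)^{-1}P(w)=w-N(x)+\sum_{k=2}^dA_k(x)(w-x)^k.\tag{2}$$

Since $g_x$ has nonnegative coefficients and no term of degree less than $2$,

$$g_x(\lambda t)\leqslant\lambda^2g_x(t)\quad\text{and}\quad g_x(t)\leqslant\tfrac12\,t\,g_x'(t)\qquad(t\geqslant0,\ 0\leqslant\lambda\leqslant1).\tag{3}$$

When $D^kP(x)$ is written in coordinates, the derivative $D^k_\alpha P(x)$ occurs $\binom k\alpha$ times. The triangle inequality therefore gives

$$k!\,\|A_k(x)\|\leqslant\|DP(x)^{-1}\|\;|||D^kP(x)|||,\qquad k!\,\|A_k(x)\|\leqslant\sum_{|\alpha|=k}\binom k\alpha\|DP(x)^{-1}D^k_\alpha P(x)\|.\tag{4}$$

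We call $(x,r,\theta)$ *admissible* if $x$ is regular, $r>0$, $0<\theta\leqslant1$ and

$$g_x(r)\leqslant\theta\,(r-\beta(x)).$$

This forces $r>\beta(x)$, because $A_d(x)\neq0$.

**Lemma 1.1**

Let $(x,r,\theta)$ be admissible. Put $y=N(x)$, $s=r-\beta(x)$ and $v=g_x'(\beta(x))$. Then $(y,\theta s,\theta^2)$ is admissible. Moreover,

$$v\leqslant\frac\theta2,\qquad\beta(y)\leqslant\frac v{2(1-v)}\,\beta(x).\tag{5}$$

*Proof*

Write $g=g_x$ and $\beta=\beta(x)$. For $k\geqslant2$ and $u\geqslant0$, Bernoulli's inequality gives $(1+u)^k\geqslant(1+ku/2)^2\geqslant2ku$. Thus $2k\beta^{k-1}s\leqslant(\beta+s)^k$, and so $2vs\leqslant g(r)\leqslant\theta s$. This is the first inequality of (5).

Put $w=y+z$ in (2) and expand by the binomial formula:

$$DP(x)^{-1}P(y+z)=z+\sum_{j=0}^dB_jz^j,\qquad B_j=\sum_{k\geqslant\max(2,j)}\binom kjA_k(x)(y-x)^{k-j}.$$

Each $B_j$ is a symmetric $j$-linear map, and $\|B_j\|\leqslant g^{(j)}(\beta)/j!$ term by term. In particular $\|B_1\|\leqslant v<1$. Hence $DP(x)^{-1}DP(y)=I+B_1$ has an inverse of norm at most $1/(1-v)$, and $y$ is regular. Multiplying the expansion by this inverse gives the Taylor expansion of $DP(y)^{-1}P$ at $y$. Therefore

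$$(1-v)\,\beta(y)\leqslant g(\beta),\qquad (1-v)\,g_y(s)\leqslant\sum_{j\geqslant2}\frac{g^{(j)}(\beta)}{j!}s^j=g(r)-g(\beta)-vs.$$

The first bound completes the proof of (5), since $g(\beta)\leqslant v\beta/2$ by (3). Adding the two bounds and using $g(r)\leqslant\theta s$, we get

$$\beta(y)+g_y(s)\leqslant\frac{\theta-v}{1-v}\,s\leqslant\theta s.$$

By (3), it follows that $g_y(\theta s)\leqslant\theta^2g_y(s)\leqslant\theta^2(\theta s-\beta(y))$. □

## 2. Convergence

Write $\beta_p=\beta(x^p)$. If $\beta_0=0$, the sequence is constant and parts (1) and (2) are immediate. In this section and the next we therefore assume $\beta_0>0$.

Since $\beta_0\leqslant\|DP(x^0)^{-1}\|\,\|P(x^0)\|$, hypothesis (1) and the first bound in (4) give $\|A_k(x^0)\|\,\beta_0^{k-1}\leqslant h^{k-1}$. In particular $h>0$. For $0\leqslant t<1/h$, summing the geometric series and its derivative yields

$$g_{x^0}(t\beta_0)\leqslant\frac{ht^2}{1-ht}\,\beta_0,\qquad g_{x^0}'(t\beta_0)\leqslant\sum_{k\geqslant2}k(ht)^{k-1}=\frac1{(1-ht)^2}-1.\tag{6}$$

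Choose

$$t=\frac2{1+h},\qquad r_0=t\beta_0,\qquad\theta=\frac{4h}{(1-h)^2}.$$

We have $\theta<1$ because $h<3-2\sqrt2=0.1715\ldots$. As $1-ht=t-1=(1-h)/(1+h)$, the bounds (6) become

$$g_{x^0}(r_0)\leqslant\theta\,(r_0-\beta_0),\qquad g_{x^0}'(r_0)\leqslant\theta.$$

Thus $(x^0,r_0,\theta)$ is admissible. By lemma 1.1 all the iterates are defined, and the triples $(x^p,r_p,\theta^{2^p})$ are admissible, where $r_{p+1}=\theta^{2^p}(r_p-\beta_p)$.

In particular $\beta_p\leqslant r_p-r_{p+1}$, so $\sum_p\beta_p\leqslant r_0$. Hence $x^p$ tends to a point $x^*$ with $\|x^*-x^0\|\leqslant r_0$. Passing to the limit in $P(x^p)=DP(x^p)(x^p-x^{p+1})$ gives $P(x^*)=0$. Finally, differentiating (2) gives

$$\|DP(x^0)^{-1}DP(x^*)-I\|\leqslant g_{x^0}'(r_0)\leqslant\theta<1,$$

so $x^*$ is simple. This proves part (1). □

## 3. Complexity

The identity

$$(2h^2-4h+1)^2-h=(h-1)(4h^3-12h^2+8h-1)$$

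shows that $a^2=h_0$. Put $q=h/a^2=h/h_0\leqslant1$ and $v_p=g_{x^p}'(\beta_p)$. Since $h_0<0.163$, we have $h\leqslant q/6$ and $\theta\leqslant4h_0q/(1-h_0)^2\leqslant0.94\,q$. From (6) for $p=0$, and from (5) for $p\geqslant1$, we obtain

$$v_0\leqslant q\sum_{k\geqslant2}k\,6^{1-k}=\frac{11}{25}\,q,\qquad v_p\leqslant\frac12\,\theta^{2^p}\leqslant\frac{0.94^2}2\,q^{2^p}.$$

In both cases $v_p\leqslant\frac49q^{2^p}$, so (5) gives $\beta_{p+1}\leqslant\frac25q^{2^p}\beta_p$. Multiplying these inequalities, we find

$$\|x^{p+1}-x^p\|\leqslant\left(\frac25\right)^pq^{2^p-1}\,\|x^1-x^0\|.$$

Since $2/5<a$, this proves part (2). □

## 4. Set of unicity

Let $p$ be any index for which $R_0=l^+(x^p)$ exists. The second bound in (4) gives $\bar L(x,t)\leqslant t-\beta(x)-g_x(t)$ for $t\geqslant0$, so $(x^p,R_0,1)$ is admissible. By lemma 1.1 so are all the triples $(x^{p+j},R_j,1)$, where $R_{j+1}=R_j-\beta_{p+j}$.

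Let $w$ be a solution. If $\|w-x^{p+j}\|\leqslant\lambda R_j$ with $\lambda\leqslant1$, then (2) and (3) give

$$\|w-x^{p+j+1}\|\leqslant g_{x^{p+j}}(\lambda R_j)\leqslant\lambda^2R_{j+1}.$$

For $w\in B(x^p,R_0)$ we can start at $j=0$ with some $\lambda<1$. Then $\|w-x^{p+j}\|\leqslant\lambda^{2^j}R_0\to0$, and so $w=x^*$. Thus $U$ contains no other solution.

To see that $x^*\in U$, fix $0<t<l(x^*)$, so that $\bar L(x^*,t)>0$. By continuity, for large $p$ we have $\bar L(x^p,t)>0$ and $\|x^*-x^p\|<t$. The polynomial $\bar L(x^p,\cdot)$ is nonpositive at $0$ and tends to $-\infty$. Its roots therefore exist and satisfy $l^-(x^p)<t<l^+(x^p)$. Hence $l^-(x^p)<l(x^*)$ and $x^*\in B(x^p,l^+(x^p))$. This proves part (3). □

**Remark 4.1**

The proof gives slightly more than the statement. In part (2), the factor $a^p$ can be replaced by $(2/5)^p$. In part (3), the condition $l^-(x^p)\leqslant l(x^*)$ can be dropped. Also, $h_0$ enters only in section 3, so parts (1) and (3) hold under hypothesis (1) for every $h<3-2\sqrt2$, the constant of Wang and Han [9].
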